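# On the Temperature Needed for Optimal Adversarial Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a wide shallow ReLU network is known to reach the optimal adversarial test error when the output is multiplied by a vanishing temperature $\rho$. We ask what happens if the temperature is not lowered. We first determine, up to a constant factor, how flat a network can be made on a perturbation set within a given distance of its random initialization. From this we obtain matching bounds on training time. In dimension $d$, for every distribution that has label noise and a simple near-optimal predictor, sufficiently wide networks need $d^{\Theta(K)}$ steps to approach the optimal adversarial logistic risk, where $K=(\rho^2d\ln(\rho^2d))^{2/3}$ and $\rho^2 d$ is at least a large constant. The threshold for polynomial time is thus $\rho\asymp d^{-1/2}$, and the standard choice $\rho=1$ costs $\exp(\Theta(d^{2/3}\ln^{5/3}d))$ steps. The delay also affects the zero-one error: on a distribution with two inputs, no threshold makes the trained network better than a constant classifier.

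## 1 Introduction

Small, deliberately chosen changes to an input can flip the prediction of a neural network (Szegedy et al., 2014), and the usual defense is to train on such inputs (Madry et al., 2018). Li & Telgarsky (2023) proved that this defense can be optimal. For general data distributions, including noisy ones, gradient descent on a shallow ReLU network against an optimal adversary approaches the smallest adversarial logistic risk of any measurable function. A suitable threshold then gives nearly optimal adversarial zero-one error.

Their network carries a multiplicative *temperature* $\rho$, which they send to zero, whereas the standard Neural Tangent Kernel (NTK) parameterization has $\rho=1$. This looks like a convenience. At $\rho=1$ the initial network has size $O(1)$ at any given input, and one might expect training to subtract it quickly. In this work we ask:

> *How low must the temperature be for adversarial training to succeed, and how long does training take above that temperature?*

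An adversary sees the extreme values of the initial function over a perturbation set, and these are of order $\rho\sqrt d$. On separable data this does little harm, because training can outweigh the initial function by scaling up a good predictor. With noisy labels the logistic loss penalizes large outputs, so the initial function must be cancelled across the whole perturbation set. We find the cost of that cancellation.

### 1.1 Our Contributions

Write $\Delta_k:=\rho\sqrt{d\ln k}\,/\,k^{3/4}$. The results cover $\ell_2$ perturbations of radius $\tau$ and $\ell_\infty$ perturbations of radius $\tau/\sqrt d$. In this summary $\tau$ is fixed.

1. **Oscillation near initialization (Section 3).** For wide networks, the least oscillation over a perturbation set that is attainable within distance $d^k$ of initialization is $\Theta(\Delta_k)$ (cf. Theorems 3.1 and 3.2). The lower bound uses no linearization. It holds up to distances of nearly $\sqrt m$, where $m$ is the width.

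2. **Adversarial training (Section 4).**

   (a) **Risk bounds.** For every distribution with label noise, the oscillation gives a lower bound on the adversarial logistic risk, whatever the training method (cf. Theorem 4.1). Gradient descent attains a matching upper bound (cf. Theorem 4.2).

   (b) **Training time.** These bounds determine the logarithm of the training time up to a constant factor (cf. Corollary 4.3). Without an adversary, polynomial time suffices even at $\rho=1$.

   (c) **Zero-one error.** On a distribution with two inputs and optimal error $2/5$, training at $\rho=1$ returns a network with adversarial error $1$ at almost every stopping time in an exponentially long range. The best threshold only lowers this to $1/2$ (cf. Theorem 4.4).

## 2 Related Work

**Adversarial training near initialization.** Existing guarantees make the initial function negligible. The two-layer construction of Gao et al. (2019) pairs neurons so that it is zero, and Zhang et al. (2020a) use a scaling under which it vanishes with the width. Li & Telgarsky (2023) take the temperature from Ji et al. (2021), and the proof of their Corollary 4.2 pays a term of order $\rho d$, up to logarithms. We show that some dependence of $\rho$ on $d$ is unavoidable for efficient training, and we identify it.

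**Adversarial examples near initialization.** Random ReLU networks have adversarial examples (Daniely & Schacham, 2020; Bubeck et al., 2021). The closest predecessor of our lower bound is due to Wang et al. (2022). They show that a one-step attack still succeeds after each neuron has moved by $O(1/\sqrt m)$, a total distance of $O(1)$. Their attack relies on the input gradient of the initial network, which longer training can cancel. We control the oscillation at distances that can be exponential in a power of $d$, and we prove a converse. Their attack is efficient and uses a smaller radius, while ours is an existence statement. The initialization scale has also been linked to robustness through gradient norms (Dohmatob & Bietti, 2022; Melamed et al., 2023).

**The initial function in standard training.** Zhang et al. (2020b) and Chen et al. (2024) study the squared error caused by a nonzero initial function. Ghorbani et al. (2021) show that linearized networks with polynomial resources fit only low-degree components. Our upper bound follows this picture, but an adversary forces us to work in the uniform norm.

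**Other obstructions.** Allen-Zhu & Li (2021) give a task on which NTK predictors cannot be robust. In our setting the obstruction appears even when a linear predictor is nearly optimal. Convex surrogates can be adversarially inconsistent (Meunier et al., 2022; Frank & Niles-Weed, 2023), which thresholding repairs (Li & Telgarsky, 2023, Theorem 3.3). The failure in our Theorem 4.4 survives thresholding. Smorodinsky et al. (2026) show that convergence to a robust boundary can be slow in the target accuracy, whereas we fix the accuracy and let the dimension grow.

**Proof techniques.** We use Riesz products (Zygmund, 2002) together with planting (Achlioptas & Coja-Oghlan, 2008). The second moment calculation, including its factor $\sqrt{\ln k}$, is modeled on those for spiked tensors (Montanari et al., 2015; Perry et al., 2020). Bounded functions with vanishing Gaussian moments are obtained by duality, as in Diakonikolas et al. (2021). Lemma A.4 is a Rademacher bound of the kind studied by Daniely & Granot (2024).

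## 3 Oscillation Near Initialization

This section concerns the initialization alone and involves no data.

### 3.1 Setting

We use the model of Li & Telgarsky (2023). Inputs lie in the closed unit ball $X\subset\mathbb R^d$ and are augmented to $\tilde x=(x;1)/\sqrt2$. For $W\in\mathbb R^{m\times(d+1)}$ with rows $W_j$, let
$$f(W;x)=\frac{\rho}{\sqrt m}\sum_{j=1}^m a_j\,\sigma(W_j^{\mathsf T}\tilde x),\qquad \sigma(z)=\max\{0,z\},\qquad 0<\rho\le 1 .$$
The signs $a_j$ are uniform and are never trained. The initial matrix $W_0$ has standard Gaussian rows, which we denote by $w_1,\dots,w_m$. All of these variables are independent. From now on, a subscript on $W$ is a time index.

Norms without a subscript are Euclidean or Frobenius, and $\mathcal W_B=\{W:\|W-W_0\|\le B\}$. Define
$$\mathcal C_\tau(x)=\{x':\|x'-x\|_\infty\le\tau/\sqrt d\},\qquad \operatorname{osc}_\tau(W;x)=\max_{\mathcal C_\tau(x)}f(W;\cdot)-\min_{\mathcal C_\tau(x)}f(W;\cdot).$$
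The cube $\mathcal C_\tau(x)$ lies inside the Euclidean ball of radius $\tau$ around $x$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d$ exceeds a sufficiently large absolute constant, and $k$ is an integer with $2\le k\le d^{3/4}$.

### 3.2 Results

The first theorem says that part of the initial oscillation cannot be removed.

**Theorem 3.1.** *Let $m\ge d^2$, $d^{-1/3}\le\tau\le1$ and $\delta\in(0,1)$. Fix $x$ with $\mathcal C_\tau(x)\subseteq X$, and suppose*
$$1\le B\le c\,\delta\,\min\Big\{d^{\,ck},\ \frac{\tau^2}{k}\sqrt{\frac{m}{\ln m}}\Big\}.\tag{1}$$
*With probability at least $1-\delta$, every $W\in\mathcal W_B$ satisfies $\operatorname{osc}_\tau(W;x)\ge c\,\tau^{3/2}\Delta_k$.*

The power of $m$ in (1) cannot be increased, since the flat network $W=0$ lies at distance about $\sqrt{md}$. At distance $\sqrt m$ an average neuron can move by a constant amount, which is the scale at which the near-initialization regime ends.

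The second theorem gives a matching construction, which works at all inputs at once.

**Theorem 3.2.** *Let $m\ge d^{Ck}$. With probability at least $1-2/d$, there is $Z$ with $\|Z-W_0\|\le d^{2k}$ and $\sup_{x\in X}|f(Z;x)|\le C\Delta_k$.*

Thus for fixed $\tau$, for $d^4\le B\le\exp(d^{3/4})$ and for $m\ge B^C$, with high probability
$$\min_{W\in\mathcal W_B}\operatorname{osc}_\tau(W;x)\ \asymp\ \rho\sqrt d\;\frac{\sqrt{\ln\log_dB}}{(\log_dB)^{3/4}} .$$

## 4 Adversarial Training

We now turn these bounds into statements about risk and training time.

### 4.1 Setting

Let $\mu$ be a Borel distribution on $X\times\{\pm1\}$. Write $p(x)=\Pr[y=1\mid x]$, and let $b=\mathbb E\min\{p(x),1-p(x)\}$ be the ordinary Bayes error. The perturbation map $\mathcal P$ is upper hemicontinuous, with nonempty closed values in $X$. Let $f^+(x)$ and $f^-(x)$ be the supremum and infimum of $f$ over $\mathcal P(x)$. With the logistic loss $\ell(z)=\ln(1+e^{-z})$, the adversarial risk is
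$$\mathcal R_{\rm A}(f)=\mathbb E\big[p(x)\,\ell(f^-(x))+(1-p(x))\,\ell(-f^+(x))\big].$$
Its infimum over measurable functions is $\mathcal R_{\rm A}^*\le\ln2$, and its empirical version on $n$ independent samples is $\widehat{\mathcal R}_{\rm A}$. We write $\mathcal R_{\rm A}(W)$ for $\mathcal R_{\rm A}(f(W;\cdot))$. The zero-one risk $\mathcal R_{\rm AZ}(f)$ is the probability that $\operatorname{sgn}f(x')\ne y$ for some $x'\in\mathcal P(x)$.

At step $i$, the adversary replaces each training input by a perturbation that maximizes its loss. The learner computes the gradient $G_i$ of the average loss at these points, using $\sigma'(0)=1$, and sets $W_{i+1}=W_i-\eta G_i$. Since $\|G_i\|\le\rho$,
$$\|W_i-W_0\|\le i\eta\rho.\tag{2}$$
The output $W_{\le t}$ minimizes $\widehat{\mathcal R}_{\rm A}$ among $W_0,\dots,W_t$. Li and Telgarsky also stop on leaving a ball around $W_0$, which amounts to decreasing $t$.

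As in their work, an *infinite-width network of complexity $R$* is a function
$$f_U(x)=\mathbb E_{w}\big[U(w)^{\mathsf T}\tilde x\;\mathbb 1[w^{\mathsf T}\tilde x\ge0]\big],$$
where $w$ is standard Gaussian and $\sup_w\|U(w)\|\le R$. They show that for every $\epsilon>0$, some such function is within $\epsilon$ of $\mathcal R_{\rm A}^*$.

### 4.2 Results

Label noise makes every unit of oscillation costly.

**Theorem 4.1.** *Suppose $\mathcal C_\tau(x)\subseteq\mathcal P(x)$ for almost every $x$, and let $m,\tau,\delta,B$ be as in Theorem 3.1. With probability at least $1-2\delta$, every $W\in\mathcal W_B$ has $\mathcal R_{\rm A}(W)\ge c\,b\,\tau^{3/2}\Delta_k$.*

Gradient descent loses no more than this, up to a constant factor when $b$ and $\tau$ are fixed.

**Theorem 4.2.** *Let $\mu$ and $\mathcal P$ be arbitrary, let $f_U$ have complexity $R\ge1$, and let $\epsilon\in(0,1)$. Put $S=d^kR/(\rho\epsilon)$, and take*
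$$\eta=\epsilon/\rho^2,\qquad t=\lceil S^6\rceil,\qquad m\ge S^C,\qquad n\ge m^2 .$$
*With probability at least $0.9$,*
$$\mathcal R_{\rm A}(W_{\le t})\le\mathcal R_{\rm A}(f_U)+C(\epsilon+\Delta_k).$$
*If $\mathcal P(x)=\{x\}$ for all $x$, then $\Delta_k$ can be replaced by $\rho k^{-3/4}$.*

The quantity $\Delta_k$ is of constant order when $k$ is of order
$$K:=\big(\rho^2d\,\ln(\rho^2d)\big)^{2/3}.$$
This gives the answer to our question.

**Corollary 4.3.** *Fix $\tau,b,\epsilon\in(0,1)$ and $R\ge1$. There are $c_1,C_1>0$, depending only on these numbers, with the following property. Suppose that $\mu$ has Bayes error at least $b$, that $\mathcal C_\tau(x)\subseteq\mathcal P(x)$ almost everywhere, and that some $f_U$ of complexity $R$ is within $\epsilon$ of $\mathcal R^*_{\rm A}$. For $C_1/\sqrt d\le\rho\le1$, each of the following holds with probability at least $0.9$.*

1. *For any given $m\ge d^2$, $n\ge1$ and $\eta<2/\rho^2$,*
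$$\mathcal R_{\rm A}(W_i)\ge\mathcal R_{\rm A}^*+1\qquad\text{for all }\ i\le\min\big\{d^{\,c_1K},\ d^{-2}\sqrt{m/\ln m}\big\}.$$
2. *For $\eta=\epsilon/\rho^2$, $m\ge d^{\,C_1K}$, $n\ge m^2$ and a suitable deterministic $t\le d^{\,C_1K}$,*
$$\mathcal R_{\rm A}(W_{\le t})\le\mathcal R_{\rm A}^*+C\epsilon .$$

*For $1/d\le\rho\le C_1/\sqrt d$, part 2 holds with $K$ replaced by a constant independent of $d$.*

The condition $\eta<2/\rho^2$ is the step size range of Li & Telgarsky (2023, Theorem 4.1). For sufficiently wide networks and $\rho\in[1/d,1]$, the number of steps is therefore polynomial in $d$ exactly when $\rho=O(d^{-1/2})$. At $\rho=1$ it is $\exp(\Theta(d^{2/3}\ln^{5/3}d))$. By the last sentence of Theorem 4.2, ordinary training at $\rho=1$ needs only $d^{O(\epsilon^{-4/3})}$ steps.

A large logistic risk does not by itself imply a large zero-one error. The next theorem shows that training can fail in that sense too.

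**Theorem 4.4.** *Let $x$ be uniform on $\{\pm e_1/2\}$, let $y=\operatorname{sgn}(x_1)$ with probability $3/5$ at each input, and let $\mathcal P(x)=\mathcal C_{1/2}(x)\cap X$. The optimal adversarial zero-one risk is then $2/5$. Suppose*
$$C/\sqrt d\le\rho\le1,\qquad \eta\rho^2\le c,\qquad d\le T\le d^{\,cK},\qquad m\ge T^C,\qquad n\ge C .$$
*With probability at least $0.9$, for all but at most $C\sqrt d/(\eta\rho)$ of the times $t\le T$, the predictor $f=f(W_{\le t};\cdot)$ satisfies*
$$\mathcal R_{\rm AZ}(f)=1\qquad\text{and}\qquad\inf_{s\in\mathbb R}\mathcal R_{\rm AZ}(f-s)=\tfrac12 .$$

At $\rho=1$ with a constant step size, there are only $O(\sqrt d)$ exceptional times. The distribution itself is easy: the linear function $2\ln(3/2)\,x_1$ has optimal zero-one risk and is within $O(d^{-1/2})$ of $\mathcal R_{\rm A}^*$.

### 4.3 Proof Sketch of Corollary 4.3

#### 4.3.1 Lower bound

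The initial function has many high peaks and deep valleys in the cube. Training can flatten any one of them, so we look for a large collection whose locations behave like independent random points.

We obtain it by planting. We first draw $N$ random perturbations with random signs. We then bias the output weights so that the initial function is high at the positive points and low at the negative ones. A Rademacher bound shows that no movement of length $B$ can undo this pattern once $N$ is large enough.

It remains to show that the biased initialization is close in total variation to the true one. We build the bias from a wave packet that is centered at the kink of the ReLU and is orthogonal to polynomials of degree below $k$. Its correlation with the ReLU is of order $\tau^{3/2}k^{-3/4}$. The orthogonality lets it be amplified by $\sqrt{d\ln k}$ without becoming detectable. The product of these two factors, times $\rho$, is $\tau^{3/2}\Delta_k$.

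#### 4.3.2 Upper bound

Rescaling the neurons has the same effect as changing the output weights. We use this to project the sign vector away from all degree-$k$ polynomials of the hidden weights, which costs distance $d^{O(k)}$. The remaining function has standard deviation $O(\rho k^{-3/4})$ at each input, and chaining bounds its supremum by $O(\Delta_k)$. Adding a discretization of $f_U$ gives a reference network for the usual regret analysis.

## 5 Discussion and Open Problems

**Avoiding the delay.** One can take $\rho=O(d^{-1/2})$, or pair the neurons so that the initial function is zero. Such adjustments are often treated as harmless simplifications. For adversarial training with noisy labels, they change the running time from exponential in a power of $d$ to polynomial.

**Leaving the near-initialization regime.** Our lower bounds stop at a distance of nearly $\sqrt m$. A network of polynomial width may still succeed in polynomial time at $\rho=1$, but Theorem 4.1 shows that it must travel at least that far. Does gradient descent succeed in this way?

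**Efficient attacks.** Our perturbations are shown to exist but are not computed. We do not know whether a polynomial-time attack can recover the oscillation in Theorem 3.1, especially its factor $\sqrt{\ln k}$.

**Other networks.** The exponent $2/3$ comes from the decay of the Hermite coefficients of the ReLU. Smooth activations and deeper networks remain open. Our constants are far from optimized, and we make no numerical claim in moderate dimension.

## A Appendix

Below, $g$ is a standard Gaussian with density $\varphi$, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials. We use two standard facts (O'Donnell, 2014, Chapter 11).

- *Mehler's identity.* If jointly Gaussian standard variables $g,g'$ have correlation $q$, then $\mathbb E\,h_i(g)h_{i'}(g')=q^i\,\mathbb 1[i=i']$.
- *Hypercontractivity.* A polynomial $P$ of degree at most $k$ has $\|P(g)\|_4\le3^{k/2}\|P(g)\|_2$. By Hölder's inequality, this gives $\|P(g)\|_2\le3^k\|P(g)\|_1$.

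### A.1 Lower Bound Proofs

Fix $x$ and $\tau$ as in Theorem 3.1. We may assume $k\ge800$, since smaller values follow from $k=800$ after decreasing $c$. Set
$$D=\lfloor d/3\rfloor,\qquad \beta^2=\frac{D\ln k}{160},\qquad\zeta=d^{-1/10}.$$

We begin with a distribution of perturbation directions. Take $D$ disjoint blocks of three coordinates. In block $l$, choose orthonormal vectors $v_l,v_l'$ that are supported on the block and orthogonal to $x$. Let $\nu$ be the law of
$$u=D^{-1/2}\sum_{l\le D}(v_l\cos\theta_l+v_l'\sin\theta_l)$$
for independent uniform angles $\theta_l$. Then $\|u\|=1$, $u\perp x$ and $\|u\|_\infty\le2/\sqrt d$. In particular, $x+\tau u/2\in\mathcal C_\tau(x)$.

**Lemma A.1.** *Fix $u$ in the support of $\nu$, draw $u'\sim\nu$, and let $q=u^{\mathsf T}u'$. Then $\Pr[|q|\ge z]\le2e^{-Dz^2/2}$ for $z\ge0$, and $\mathbb E\exp(4\beta^2|q|^{k-2})\le3$.*

*Proof.* The variable $q$ is an average of $D$ independent copies of $\cos\theta$. The first claim is therefore Hoeffding's inequality.

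On $[-\pi,\pi]$ we have $1-\cos\theta\ge2\theta^2/\pi^2$, so $\mathbb Ee^{\lambda\cos\theta}\le e^\lambda/\sqrt\lambda$ for $\lambda>0$. For $0\le z<1$, Chernoff's bound with $\lambda=1/(1-z)$ gives
$$\Pr[|q|\ge z]\le2\big(e\sqrt{1-z}\big)^D\le 2e^{D(1-\Lambda(z)/2)},\qquad\Lambda(z):=-\ln(1-z^2).$$
Use this bound when $\Lambda(z)\ge4$. When $\Lambda(z)\le4$ we have $z^2\ge\Lambda(z)/5$, and we use Hoeffding's bound. In both cases $\Pr[|q|\ge z]\le2e^{-D\Lambda(z)/10}$. Integrating this tail gives $\mathbb Ee^{D\Lambda(q)/20}\le3$. The second claim follows because
$$\Lambda(q)\ge\sum_{l=1}^{\lfloor k/2\rfloor-1}\frac{q^{2l}}l\ge\frac{\ln k}2\,|q|^{k-2}.\qquad\square$$

The next lemma extends this estimate to many nearly orthogonal directions.

**Lemma A.2.** *Let $u_1,\dots,u_N$ lie in the support of $\nu$, with $|u_i^{\mathsf T}u_{i'}|\le\zeta$ for $i\ne i'$. Then*
$$\mathbb E_{u'\sim\nu}\exp\Big(\beta^2\sum_i|u_i^{\mathsf T}u'|^k\Big)\le\exp\big(\beta^2N(2\zeta)^{k/2}+3Ne^{-D\zeta/2}\big).$$

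*Proof.* Let $q_i=u_i^{\mathsf T}u'$ and $I=\{i:q_i^2>2\zeta\}$. The Gram matrix of $(u_i)_{i\in I}$ has operator norm at most $1+|I|\zeta$, so
$$2\zeta|I|\le\sum_{i\in I}q_i^2\le1+|I|\zeta.$$
Hence $|I|\zeta\le1$ and $\sum_{i\in I}q_i^2\le2$. It follows that $\sum_i|q_i|^k\le N(2\zeta)^{k/2}+2\max_{i\in I}|q_i|^{k-2}$, where an empty maximum is zero. The expectation in the lemma is thus at most
$$e^{\beta^2N(2\zeta)^{k/2}}\Big(1+\sum_i\mathbb E\big[e^{2\beta^2|q_i|^{k-2}}\mathbb 1[q_i^2>2\zeta]\big]\Big).$$
By Cauchy–Schwarz and Lemma A.1, each summand is at most $\sqrt6\,e^{-D\zeta/2}$. $\square$

We next construct the wave packet. Put $\tau'=\tau/\sqrt8$. For a standard Gaussian $w\in\mathbb R^{d+1}$, write $s=w^{\mathsf T}\tilde x/\tau'$ and $g_u=w^{\mathsf T}(u;0)$. The variable $s$ is independent of the family $(g_u)$. At the input $x+\tau u/2$, the neuron $w$ outputs $\tau'\sigma(s+g_u)$.

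**Lemma A.3.** *Let $g$ be independent of $s$. There is a measurable $\psi:\mathbb R^2\to\mathbb R$ such that each $\psi(s,\cdot)$ is orthogonal to $h_0,\dots,h_{k-1}$, and*
$$\mathbb E\,\psi(s,g)^2\le1,\qquad|\psi|\le A:=Ck^{1/4}\tau^{-1/2},\qquad\mathbb E[\tau'\sigma(s+g)\psi(s,g)]\ge\gamma:=c\,\tau^{3/2}k^{-3/4}.$$

*Proof.* Let $J=\lceil C_0\sqrt k\rceil$ for a large absolute constant $C_0$, and let
$$F(z)=-\sum_{l=J+1}^{2J}\cos(lz).$$
Fix a value $|s|\le1$. We have $|F|\le J$. The law of $s+g$ modulo $2\pi$ has density at most $1$, so $\mathbb E_gF(s+g)^2\le\pi J$. Three integrations by parts give, uniformly in $|s|\le1$,
$$\int_0^\infty z\,\varphi(z-s)\cos(lz)\,dz=-\frac{\varphi(s)}{l^2}+O(l^{-3}).$$
Therefore $\mathbb E_g[\sigma(s+g)F(s+g)]\ge\varphi(1)/(4J)-C/J^2$.

We now remove the low-degree coefficients $\alpha_i(s)=\mathbb E_g[F(s+g)h_i(g)]$, for $i<k$. Since
$$\big|\mathbb E\,e^{\sqrt{-1}\,lg}h_i(g)\big|=\frac{l^ie^{-l^2/2}}{\sqrt{i!}}\le2^{i/2}e^{-l^2/4},$$
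we have $|\alpha_i(s)|\le J2^{k/2}e^{-J^2/4}$.

Give the polynomials of degree below $k$ the Gaussian $L^1$ norm. On this space the functional $P\mapsto\mathbb E[P(g)h_i(g)]$ has norm at most $3^k$, by hypercontractivity. The Hahn–Banach theorem then provides functions $\chi_i$ with $|\chi_i|\le3^k$ and $\mathbb E[\chi_i(g)h_{i'}(g)]=\mathbb 1[i=i']$ for $i,i'<k$. Define
$$\psi_0(s,g)=F(s+g)-\sum_{i<k}\alpha_i(s)\chi_i(g).$$
This function has the required orthogonality. For large $C_0$, the subtracted sum is bounded by $kJ(3\sqrt2)^ke^{-J^2/4}\le J^{-2}$. Hence
$$|\psi_0|\le2J,\qquad \mathbb E_g\psi_0^2\le4J,\qquad \mathbb E_g[\sigma(s+g)\psi_0]\ge c/J.$$

Finally, $s$ has standard deviation in $[2/\tau,\sqrt8/\tau]$, so $\pi_0:=\Pr[|s|\le1]$ lies in $[c\tau,C\tau]$. The function $\psi=\mathbb 1[|s|\le1]\,\psi_0/\sqrt{4J\pi_0}$ satisfies all three bounds. $\square$

Conditioning on $s$ and applying Mehler's identity gives, for every square-integrable $\phi$,
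$$\big|\mathbb E[\psi(s,g_u)\,\phi(s,g_{u'})]\big|\le|u^{\mathsf T}u'|^k\,\|\phi\|_2.\tag{3}$$

The last ingredient limits how well a movement of the weights can fit random signs.

**Lemma A.4.** *Fix $W_0$ and $x_1,\dots,x_N\in X$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. Then*
$$\mathbb E_\xi\ \max_{a\in\{\pm1\}^m}\ \sup_{W\in\mathcal W_B}\Big|\frac1N\sum_i\xi_i\big(f(W;x_i)-f(W_0;x_i)\big)\Big|\le\frac{C\rho B}{\sqrt N}.$$

*Proof.* Define
$$M_j(r)=\sup_{\|v\|\le r}\Big|\frac1N\sum_i\xi_i\big(\sigma((w_j+v)^{\mathsf T}\tilde x_i)-\sigma(w_j^{\mathsf T}\tilde x_i)\big)\Big|.$$
We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). It states that applying $1$-Lipschitz maps that fix zero to the coordinates increases the $L^4$ norm of such a supremum by at most a factor of $2$. Since $\mathbb E\|\sum_i\xi_i\tilde x_i\|^4\le3N^2$, we get $\|M_j(r)\|_4\le3r/\sqrt N$.

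Let $r_l=2^lB/\sqrt m$. Given $W\in\mathcal W_B$, place neuron $j$ in the group $I_l$, where $l\ge0$ is the least index such that the neuron has moved by at most $r_l$. Then $|I_l|\le4^{1-l}m$. By Hölder's inequality, for every $a$ the absolute value in the lemma is at most
$$\frac\rho{\sqrt m}\sum_{l\ge0}\sum_{j\in I_l}M_j(r_l)\le\frac\rho{\sqrt m}\sum_{l\ge0}(4^{1-l}m)^{3/4}\Big(\sum_{j=1}^mM_j(r_l)^4\Big)^{1/4}.$$
The right side depends on neither $W$ nor $a$. Its expectation is at most $C\rho BN^{-1/2}\sum_l2^{-l/2}$. $\square$

**Proof of Theorem 3.1.** Set
$$N=\Big\lfloor\min\Big\{d^{k/100},\ \frac m{12\beta^2A^2\ln m}\Big\}\Big\rfloor .$$
We have $N\ge1$, because $\beta^2A^2\le Cd^{41/24}\ln d$ and $m\ge d^2$.

*Step 1: the planted law.* Let $\omega=(u_i,\xi_i)_{i\le N}$ consist of independent directions from $\nu$ and independent uniform signs. Define
$$\Psi_\omega(w)=\frac\beta{\sqrt m}\sum_{i\le N}\xi_i\,\psi(s,g_{u_i}),$$
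and let $\widetilde\Psi_\omega$ be $\Psi_\omega$ clipped to $[-1,1]$. Under the planted law $\mathbb Q$, we draw $\omega$ and the Gaussian matrix $W_0$ independently. We then draw conditionally independent signs $a_j$ with means $\widetilde\Psi_\omega(w_j)$. Let $\mathbb P$ denote the true law of $(a,W_0)$.

Call $\omega$ *good* if $|u_i^{\mathsf T}u_{i'}|\le\zeta$ for all $i\neq i'$ and $\mathbb E_w(\Psi_\omega-\widetilde\Psi_\omega)^2\le m^{-4}$. For fixed $w$ and fixed directions, $\Psi_\omega(w)$ is a Rademacher sum whose squared coefficients total at most $v=1/(12\ln m)$. Hoeffding's inequality gives
$$\mathbb E_\xi(\Psi_\omega-\widetilde\Psi_\omega)^2\le\int_1^\infty4z\,e^{-z^2/(2v)}\,dz=4ve^{-1/(2v)}\le m^{-6}.$$
By Markov's inequality, Lemma A.1 and $k\le d^{3/4}$,
$$\Pr[\omega\text{ is not good}]\le m^{-2}+N^2e^{-D\zeta^2/2}\le m^{-2}+d^{-k}.\tag{4}$$

*Step 2: the planting cannot be detected.* Define the Riesz products
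$$L_\omega=\prod_j\big(1+a_j\Psi_\omega(w_j)\big),\qquad\widetilde L_\omega=\prod_j\big(1+a_j\widetilde\Psi_\omega(w_j)\big).$$
Both have mean $1$ under $\mathbb P$. The $\mathbb Q$-marginal of $(a,W_0)$ has density $\mathbb E_\omega\widetilde L_\omega$ with respect to $\mathbb P$. Expanding the product shows that
$$|L_\omega-\widetilde L_\omega|\le\prod_j\big(1+a_j\widetilde\Psi_\omega(w_j)+|\Psi_\omega-\widetilde\Psi_\omega|(w_j)\big)-\widetilde L_\omega .$$
For good $\omega$ we therefore have
$$\mathbb E_{\mathbb P}|L_\omega-\widetilde L_\omega|\le(1+m^{-2})^m-1\le2/m.\tag{5}$$

For any $\omega$ and $\omega'$, inequality (3) gives
$$\mathbb E_{\mathbb P}L_\omega L_{\omega'}=(1+\mathbb E_w\Psi_\omega\Psi_{\omega'})^m\le\exp\Big(\beta^2\sum_{i,i'}|u_i^{\mathsf T}u'_{i'}|^k\Big).$$
Let $\bar L=\mathbb E_\omega[\mathbb 1[\omega\text{ good}]\,L_\omega]$. To bound its second moment, fix a good $\omega$, use the last display, and drop the restriction on $\omega'$. The directions in $\omega'$ are independent, so Lemma A.2 applies to each of them. This gives
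$$\mathbb E_{\mathbb P}\bar L^2\le\exp\big(\beta^2N^2(2\zeta)^{k/2}+3N^2e^{-D\zeta/2}\big)\le1+3d^{-k/100},$$
where we used $\beta^2\le d^2$, $N^2\le d^{k/50}$ and $(2\zeta)^{1/2}\le d^{-1/25}$.

Since $\mathbb E_{\mathbb P}\bar L=\Pr[\omega\text{ good}]$, inequality (4) yields $\mathbb E_{\mathbb P}(\bar L-1)^2\le C(d^{-k/100}+m^{-2})$. Combining this with (4) and (5),
$$\mathbb E_{\mathbb P}\big|\mathbb E_\omega\widetilde L_\omega-1\big|\le C(d^{-k/200}+1/m).\tag{6}$$

*Step 3: the planted network oscillates.* Let $x_i=x+\tau u_i/2$, and define
$$\Gamma(W)=\frac1N\sum_i\xi_i\big(f(W;x_i)-f(W;x)\big).$$
Clearly $\operatorname{osc}_\tau(W;x)\ge\Gamma(W)$. At initialization, $\Gamma(W_0)=\rho m^{-1/2}\sum_ja_jY(w_j)$, where
$$Y=\frac1N\sum_i\xi_iY_i,\qquad Y_i=\tau'\big(\sigma(s+g_{u_i})-\sigma(s)\big),\qquad\mathbb E_wY_i^2\le1 .$$
Lemma A.3 gives $\mathbb E_w[Y_i\,\psi(s,g_{u_i})]\ge\gamma$, because $\psi(s,\cdot)$ has mean zero. For good $\omega$, inequality (3) bounds each cross term by $\zeta^k$, and clipping changes $\mathbb E_w[Y\Psi_\omega]$ by at most $m^{-2}$. Hence, for good $\omega$,
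$$\mathbb E_{\mathbb Q}[\Gamma(W_0)\mid\omega]=\rho\sqrt m\,\mathbb E_w[Y\widetilde\Psi_\omega]\ge\rho\big(\beta\gamma-\beta N\zeta^k-m^{-3/2}\big)\ge\frac{\rho\beta\gamma}2 .\tag{7}$$
The last step uses $\beta\ge1$, $\gamma\ge d^{-2}$, $N\zeta^k\le d^{-3}$ and $m\ge d^2$.

Given $\omega$, the terms $a_jY(w_j)$ are independent. Averaging their conditional variance over the signs $\xi_i$ gives
$$\mathbb E_{\mathbb Q}\big(\Gamma(W_0)-\mathbb E_{\mathbb Q}[\Gamma(W_0)\mid\omega]\big)^2\le\rho^2\,\mathbb E_\omega\mathbb E_wY^2\le\rho^2/N.\tag{8}$$

*Step 4: moving the weights does not help.* Under $\mathbb Q$, the signs $\xi_i$ are independent of $W_0$ and of the directions. They are correlated with $a$, but Lemma A.4 is uniform in $a$. Apply that lemma once to $x_1,\dots,x_N$ and once to $N$ copies of $x$. This gives
$$\mathbb E_{\mathbb Q}\sup_{W\in\mathcal W_B}|\Gamma(W)-\Gamma(W_0)|\le C\rho B/\sqrt N.\tag{9}$$

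Let $\mathcal E$ be the event that $\operatorname{osc}_\tau(W;x)<\rho\beta\gamma/4$ for some $W\in\mathcal W_B$. By (7), (8), (9) and Markov's inequality,
$$\mathbb Q(\mathcal E)\le\Pr[\omega\text{ is not good}]+\frac{CB}{\beta\gamma\sqrt N}.$$
The event $\mathcal E$ depends only on $(a,W_0)$. Thus (4) and (6) give
$$\mathbb P(\mathcal E)\le C\Big(d^{-k/200}+\frac1m+\frac B{\beta\gamma\sqrt N}\Big).$$
Since $\beta\gamma\ge d^{-2}$, $k\ge800$ and $\gamma/A\ge c\tau^2/k$,
$$\beta\gamma\sqrt N\ge c\min\Big\{d^{k/400},\ \frac{\tau^2}k\sqrt{\frac m{\ln m}}\Big\}.$$
With a small enough constant, condition (1) now makes each of the three contributions to $\mathbb P(\mathcal E)$ at most $\delta/3$. For the first two we use $B\ge1$. Finally, $\rho\beta\gamma/4\ge c\tau^{3/2}\Delta_k$. $\square$

### A.2 Upper Bound Proofs

We use the following consequence of Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). Suppose $\Phi:\mathbb S^d\to\mathbb R^m$ is $3$-Lipschitz and $\sup\|\Phi\|\le v\le3$. Its image has an $r$-net of size $(9/r)^{d+1}$ for every $r\le3$. Therefore, with probability at least $1-e^{-d}$ over uniform signs $a$,
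$$\sup_z|a^{\mathsf T}\Phi(z)|\le Cv\sqrt{d\ln(10/v)}.\tag{10}$$

The next lemma collects routine properties of the initialization. Part (d) is a uniform linearization bound like those of Zhang et al. (2020a) and Li & Telgarsky (2023).

**Lemma A.5.** *Let $m\ge d^2$. With probability at least $1-e^{-cd}$, the following hold.*

*(a) $\|W_0\|_{\rm op}\le3\sqrt m$.*

*(b) The fraction of rows $w_j$ in any closed slab or halfspace is within $C\sqrt{d/m}$ of its Gaussian measure.*

*(c) $\sup_{x\in X}|f(W_0;x)|\le C\rho\sqrt d$.*

*(d) For all $B\ge1$, all $W,W'\in\mathcal W_B$ and all $x\in X$,*
$$|f(W';x)-\langle\nabla f(W;x),W'\rangle|\le\kappa_B:=C\rho B^{4/3}d^{1/4}m^{-1/6}.$$

*Proof.* Part (a) is the usual bound for Gaussian matrices. Part (b) is the VC inequality for a class of dimension $O(d)$, combined with bounded differences (Vershynin, 2018, Sections 7.3 and 8.3). Part (c) follows from (a), homogeneity, and (10) with $\Phi(z)=\sigma(W_0z)/\sqrt m$.

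For (d), a neuron contributes no error if its preactivations under $W$ and $W'$ have the same strict sign. Otherwise it contributes at most $\rho/\sqrt m$ times the distance between its two weight vectors. For any $r>0$, a contributing neuron either has $|w_j^{\mathsf T}\tilde x|\le r\|\tilde x\|$, or has moved by more than $r$ in $W$ or in $W'$. By (b), the fraction of such neurons is at most
$$r+C\sqrt{d/m}+\frac{2B^2}{mr^2}.$$
By Cauchy–Schwarz, the total error is at most $2\rho B$ times the square root of this fraction. Take $r=(B^2/m)^{1/3}$. $\square$

**Proof of Theorem 3.2.** Let $I=\{j:\|w_j\|\le2\sqrt d\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto
$$\big\{(P(w_j)\,\mathbb 1[j\in I])_{j\le m}\ :\ P\text{ is a polynomial on }\mathbb R^{d+1}\text{ of degree at most }k\big\}.$$
This projection depends only on $W_0$ and has rank at most $(d+2)^k$. Let $Z$ have rows $(1-a_j(\Pi a)_j)\,w_j$. The vector $\Pi a$ is supported on $I$, so
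$$\mathbb E_a\|Z-W_0\|^2\le4d\;\mathbb E_a\|\Pi a\|^2\le4d(d+2)^k.$$
By Markov's inequality, $\|Z-W_0\|\le d^{2k}$ with probability at least $1-1/d$. Moreover,
$$\langle\nabla f(W_0;x),Z\rangle=\rho\|\tilde x\|\;a^{\mathsf T}\Phi\Big(\frac{\tilde x}{\|\tilde x\|}\Big),\qquad\Phi(z):=\frac{(\mathrm{Id}-\Pi)\,\sigma(W_0z)}{\sqrt m}.\tag{11}$$
By Lemma A.5(a), the map $\Phi$ is $3$-Lipschitz. It remains to bound $\|\Phi\|$.

Let $\sigma_{>k}$ be $\sigma$ minus its Hermite expansion up to degree $k$. For $l\ge2$, two integrations by parts give
$$\big(\mathbb E\,\sigma(g)h_l(g)\big)^2=\frac{h_{l-2}(0)^2}{2\pi\,l(l-1)}\le Cl^{-5/2},$$
because $h_{2i}(0)^2=4^{-i}\binom{2i}i$ and $h_{2i+1}(0)=0$. Hence $\mathbb E\,\sigma_{>k}(g)^2\le Ck^{-3/2}$. The function $w\mapsto(\sigma-\sigma_{>k})(w^{\mathsf T}z)$ is a polynomial of degree at most $k$. For unit $z$ we therefore have
$$\|\Phi(z)\|^2\le\frac1m\sum_{j\in I}\sigma_{>k}(w_j^{\mathsf T}z)^2+\frac1m\sum_{j\notin I}\|w_j\|^2 .$$

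The second average has expectation at most $e^{-cd}$. It is therefore at most $k^{-3/2}$, except with probability $e^{-cd}$ for a smaller $c$.

For the first average, the formula $h_l(y)=\mathbb E(y+\sqrt{-1}\,g)^l/\sqrt{l!}$ gives $|h_l(y)|\le(|y|+\sqrt l)^l$. Thus $|\sigma_{>k}(y)|\le d^k$ whenever $|y|\le2\sqrt d$. By Hoeffding's inequality, for fixed $z$ the first average exceeds $Ck^{-3/2}$ with probability at most $\exp(-2mk^{-3}d^{-4k})$.

Take a union bound over a $k^{-3/4}$-net of $\mathbb S^d$, which has at most $(3k)^{d+1}$ points, and extend to the sphere by the Lipschitz property. Since $m\ge d^{Ck}$, with probability at least $1-e^{-cd}$ over $W_0$,
$$\sup_z\|\Phi(z)\|\le Ck^{-3/4}.\tag{12}$$
Conditionally on $W_0$, inequality (10) bounds the absolute value of (11) by $C\Delta_k$, uniformly in $x$. By Lemma A.5(d) and $m\ge d^{Ck}$, the value $f(Z;x)$ differs from (11) by at most $\rho k^{-3/4}$. This proves the theorem. $\square$

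Inequality (12) also gives $\mathbb E_a|a^{\mathsf T}\Phi(z)|\le Ck^{-3/4}$ for each $z$. By Markov's inequality, for any fixed $\mu$ the same $Z$ satisfies, with probability at least $0.98$,
$$\mathbb E_{x}|f(Z;x)|\le C\rho k^{-3/4}.\tag{13}$$

### A.3 Adversarial Training Proofs

We first record the usual regret inequality, in a form that can start at any iterate.

**Lemma A.6.** *Suppose Lemma A.5(d) holds and $Z',W_s,\dots,W_{s+H-1}\in\mathcal W_B$. Then*
$$\min_{s\le i<s+H}\widehat{\mathcal R}_{\rm A}(W_i)\le\widehat{\mathcal R}_{\rm A}(Z')+\frac{\|W_s-Z'\|^2}{2\eta H}+\frac{\eta\rho^2}2+\kappa_B .$$

*Proof.* The risk $\widehat{\mathcal R}_{\rm A}(Z')$ is at least the average loss of $Z'$ at the perturbed inputs $x'$ chosen in step $i$. Replace $f(Z';x')$ by $\langle\nabla f(W_i;x'),Z'\rangle$, at a cost of at most $\kappa_B$. The resulting average is convex in $Z'$. At $Z'=W_i$ it has value $\widehat{\mathcal R}_{\rm A}(W_i)$ and gradient $G_i$. Hence
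$$\widehat{\mathcal R}_{\rm A}(W_i)-\widehat{\mathcal R}_{\rm A}(Z')-\kappa_B\le\langle G_i,W_i-Z'\rangle\le\frac{\|W_i-Z'\|^2-\|W_{i+1}-Z'\|^2}{2\eta}+\frac{\eta\rho^2}2 .$$
Average over $i$. $\square$

**Proof of Theorem 4.1.** Since $\ell(z)\ge\max\{0,-z\}$,
$$\mathcal R_{\rm A}(W)\ge\mathbb E\big[\min\{p(x),1-p(x)\}\operatorname{osc}_\tau(W;x)\big].$$
We may assume $b>0$. Reweight the law of $x$ by $\min\{p,1-p\}/b$. By Fubini's theorem, the set of inputs at which the conclusion of Theorem 3.1 fails has expected weight at most $\delta$. With probability at least $1-2\delta$ its weight is at most $1/2$, and the claim follows. $\square$

**Proof of Theorem 4.2.** Let $B=2S^7$. By (2), all of $W_0,\dots,W_t$ lie in $\mathcal W_B$. The assumption $m\ge S^C$ ensures $\kappa_B\le\epsilon$.

Take $Z$ from Theorem 3.2, and let $V$ have rows $a_jU(w_j)/(\rho\sqrt m)$. Then $\|Z+V-W_0\|\le d^{2k}+R/\rho\le2S^2$, and
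$$\langle\nabla f(W_0;x),V\rangle=\frac1m\sum_jU(w_j)^{\mathsf T}\tilde x\;\mathbb 1[w_j^{\mathsf T}\tilde x\ge0].$$
Apply symmetrization and Sauer's lemma to each coordinate of $U$. The expected uniform distance between this average and $f_U$ is at most $CRd\sqrt{d\ln m/m}$. The distance is thus at most $\epsilon$ with probability at least $0.99$. Two uses of Lemma A.5(d) then give
$$|f(Z+V;x)-f_U(x)|\le|f(Z;x)|+3\epsilon\qquad\text{for all }x\in X.$$
Because $\ell$ is $1$-Lipschitz, $\mathcal R_{\rm A}(Z+V)\le\mathcal R_{\rm A}(f_U)+3\epsilon+C\Delta_k$. When $\mathcal P(x)=\{x\}$, inequality (13) replaces $\Delta_k$ by $\rho k^{-3/4}$.

Lemma A.6, with $s=0$ and $H=t$, gives $\widehat{\mathcal R}_{\rm A}(W_{\le t})\le\widehat{\mathcal R}_{\rm A}(Z+V)+4\epsilon$.

Finally, condition on the initialization. On $\mathcal W_B$, the adversarial loss of an example is $1$-Lipschitz in $W$. By Lemma A.5(c), it is at most $1+C\sqrt d+B$. The ball has an $\epsilon$-net of size $(3B/\epsilon)^{m(d+1)}$. Since $n\ge m^2\ge mS^C$, Hoeffding's inequality and a union bound give $\sup_{\mathcal W_B}|\widehat{\mathcal R}_{\rm A}-\mathcal R_{\rm A}|\le3\epsilon$ with probability at least $0.99$. Combining these bounds completes the proof. $\square$

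**Proof of Corollary 4.3.** For fixed $\alpha>0$, let $k=\lceil\alpha K\rceil$. As $\rho^2d\to\infty$,
$$\Delta_k^2=\frac{\rho^2d\,\ln k}{k^{3/2}}\longrightarrow\frac23\,\alpha^{-3/2}.\tag{14}$$
Also $2\le k\le d^{3/4}$ once $\rho^2d$ is large, because $\rho\le1$.

For part 1, choose $\alpha$ so small, and then $C_1$ so large, that the lower bound in Theorem 4.1 is at least $2>\mathcal R_{\rm A}^*+1$. Let $B$ be the right side of (1) with $\delta=1/20$. It is at least $1$ for large $C_1$. By (2), $\|W_i-W_0\|\le2i\sqrt d$. For small $c_1$ and large $C_1$, this is at most $B$ throughout the stated range of $i$.

For part 2, choose $\alpha$ so large that $\Delta_k\le\epsilon$, and apply Theorem 4.2. Here $S\le d^{k+1}R/\epsilon$, so the requirements on $t$ and $m$ are met for large $C_1$.

If $1/d\le\rho\le C_1/\sqrt d$, a value of $k$ depending only on $C_1$ and $\epsilon$ already gives $\Delta_k\le\epsilon$. The same application of Theorem 4.2 proves the last claim. $\square$

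**Proof of Theorem 4.4.** Let $B=T^2$ and $H=\lceil2000/(\eta\rho^2)\rceil$. By (2), the ball $\mathcal W_B$ contains every matrix within distance $1/\rho$ of an iterate $W_i$ with $i\le T+H$. With probability at least $0.9$, the following three statements hold together.

- Every $W\in\mathcal W_B$ has $f^+-f^-\ge10$ at both inputs. This is Theorem 3.1 with $\delta=0.01$ and $k=\lceil\alpha K\rceil$, where $\alpha$ is a small absolute constant chosen using (14).
- The conclusions of Lemma A.5 hold, and $\kappa_B\le d^{-1/2}$.
- Each of the four pairs $(x,y)$ has empirical frequency in $[0.195,\,0.305]$.

Call an iterate *one-sided* if $f^-\ge0$ or $f^+\le0$ at one of the two inputs. We show that the training risk of a one-sided iterate can be lowered by a short movement.

Suppose $f^-\ge0$ at some input, so that $f^+\ge10$ there. Let $\pi_+$ and $\pi_-$ be the empirical frequencies of that input with labels $+1$ and $-1$. Add a constant $z\in[-0.1,0]$ to $f$ on the cube of that input. The derivative of the training risk in $z$ is
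$$-\frac{\pi_+}{1+e^{f^-+z}}+\frac{\pi_-}{1+e^{-f^+-z}}\ \ge\ -0.305\cdot0.525+0.195\cdot0.999\ >\ 0.03 .$$
The shift $z=-0.1$ therefore lowers the risk by at least $0.003$. If instead $f^+\le0$, the shift $z=0.1$ does the same by symmetry.

The network can realize this shift. If the input is $\pm e_1/2$, choose $v$ so that $v^{\mathsf T}\tilde x=z(1/2\pm x_1)$ for all $x$. Then $\|v\|\le1/2$. Let $V$ have rows $2a_jv/(\rho\sqrt m)$, so that $\|V\|\le1/\rho$. Parts (b) and (d) of Lemma A.5 give
$$f(W+V;x)-f(W;x)=z(1/2\pm x_1)+O(d^{-1/2}).$$
This equals $z+O(d^{-1/2})$ on the chosen cube and $O(d^{-1/2})$ on the other cube. Hence $\widehat{\mathcal R}_{\rm A}(W+V)\le\widehat{\mathcal R}_{\rm A}(W)-0.002$.

Let $r_t=\widehat{\mathcal R}_{\rm A}(W_{\le t})$, which is nonincreasing in $t$. Suppose $t\le T$ and that $W_{\le t}=W_s$ is one-sided. Lemma A.6 with $Z'=W_s+V$ gives
$$r_{t+H}\le r_t-0.002+\frac1{4000}+\frac{\eta\rho^2}2+\kappa_B\le r_t-0.001 .$$
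By Lemma A.5(c), $0\le r_t\le r_0\le C\rho\sqrt d$. Each residue class modulo $H$ thus contains at most $C\rho\sqrt d$ such times. Their total number is at most $C\sqrt d/(\eta\rho)$.

At every other time $t\le T$, the output has $f^-<0<f^+$ at both inputs. A threshold $s\ge0$ then fails on every example with label $+1$, and a threshold $s\le0$ fails on every example with label $-1$. Each label has probability $1/2$. The error is therefore $1$ at $s=0$ and at least $1/2$ for every $s$, with equality for large $s$. $\square$
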